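\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\myparagraph}[1]{\smallskip\noindent\emph{\textbf{#1\,}}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\enter}{\texttt{enter}}
\newcommand{\report}{\texttt{report}}
\newcommand{\sync}{\texttt{sync}}
\newcommand{\force}{\texttt{force}}

\begin{document}

\title{The Memory Cost of Delay-Free Readers\\ in Single-Writer Multiversioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiversioning lets read-only transactions run at full speed without blocking the writer. With $P$ processes, however, it may store $P$ copies of the data, even if its garbage collection is precise. We show that far fewer copies suffice. The setting is purely functional data with at most $n$ tuples per version and a single writer. Read-only transactions are submitted as deterministic code, use $\sigma$ words of working memory, and run for at most $T$ instructions. We give a deterministic, wait-free, strictly serializable system whose memory is
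\[
O\big(n\log P\,\log(2+PT/n)+\sigma P^{O(1)}\big).
\]
Every transaction responds in time proportional to its sequential running time (for a reader, the largest over the versions that it overlaps).

For systems that treat user code as a black box, we prove that the first term is optimal up to a factor of $O((\log\log P)^2)$ when $P\le n\le T\le n2^{P^{1/3}}$. If all readers have the same known running time $T\ge n$, the bounds match apart from the additive term: slowdown $c$ costs $\Theta(n\log_c P)$ memory, for $c$ between a large constant and $P$.

In our system, readers finish one another's transactions. The main tool is a scheduler under which, for every $m$ at once, the work of the $m$ busiest asynchronous processes yields proportional progress on the $m$ most urgent sequential jobs.
\end{abstract}

\section{Introduction}

Suppose that a data structure of size $n$ is updated by one process and queried by $P-1$ others, and that every operation must appear atomic. We would like each operation to be \emph{delay-free}: if it takes $\tau$ instructions on its own, it should take $O(\tau)$ instructions whatever the other processes do. This paper asks how much memory that requires.

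Read-copy-update (RCU)~\cite{rcu} can make do with two versions, but a slow reader then blocks the writer. Multiversioning avoids blocking by keeping an old version for as long as a reader is using it. Ben-David, Blelloch, Sun and Wei~\cite{bbsw} showed how to bound both delay and memory in such a system. For functional data structures they obtain delay-free readers, a single writer with $O(P)$ delay, and \emph{precise} garbage collection, which frees a version when its last user leaves. Later collectors for version lists come within a constant factor, plus an additive term, of the versions that are \emph{needed} by running readers~\cite{mvgc,mvgc2}.

These guarantees are all relative to the versions that the readers happen to hold. If each reader starts after the data has been rewritten, and then pauses, the system holds $P$ disjoint versions. None of them is garbage, and so even a precise collector uses $\Theta(Pn)$ memory. To our knowledge, no earlier system has a better worst case while keeping long readers delay-free and never making the writer wait for them or do their work.

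We show that the factor $P$ comes from giving each reader its own choice of version, and is not forced by the delay bound. Let $T$ bound the running time of a read transaction and $\sigma$ its working memory. We prove the following.

\begin{itemize}[itemsep=2pt,topsep=2pt]
\item There is a deterministic wait-free system in which the readers and the writer are delay-free and the memory is always $O(n\log P\log(2+PT/n)+\sigma P^{O(1)})$. For linear-time queries on large data, such as scans that compute an aggregate, the overhead drops from $P$ to $O(\log^2P)$.
\item Every delay-free system that treats user code as a black box needs $\Omega(n\log P\log(PT/n)/(\log\log P)^2)$ memory, for $P\le n\le T\le n2^{P^{1/3}}$. Thus both logarithms are needed.
\item If all readers have the same known running time $T\ge n$ and may be slowed by a factor $c$, the optimal black-box memory is $\Theta(n\log_cP)$, apart from the same additive term. This holds for $c$ from a large constant up to $P$.
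\end{itemize}
Table~\ref{tab:results} summarizes these bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & \textbf{Reader} & \textbf{Writer} & \textbf{Worst-case memory}\\
\midrule
RCU~\cite{rcu} & delay-free & can be blocked & $O(n)$\\
Precise collection~\cite{bbsw} & delay-free & $O(P)$ delay & $\Theta(nP)$\\
Thm.~\ref{thm:delay} and~\ref{thm:memory} & delay-free & delay-free & $O(n\log P\log(PT/n))$\\
Thm.~\ref{thm:lb} & delay-free & delay-free & $\Omega(n\log P\log(PT/n)/(\log\log P)^2)$\\
Thm.~\ref{thm:common} and~\ref{thm:lbcommon} & one length, slowdown $c$ & delay-free & $\Theta(n\log_cP)$\\
\bottomrule
\end{tabular}
\caption{\small Bounds for one writer when $n\le T\le n2^{P^{1/3}}$ and $n$ dominates the additive term $\sigma P^{O(1)}$. The upper bounds use the assumptions of Section~\ref{sec:prelim}. The lower bounds are for black-box systems (Definition~\ref{def:bb}).}
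\label{tab:results}
\end{table}

As in~\cite{bbsw}, the shared data is purely functional. In addition, a read transaction must be handed to the system as deterministic code that any process can run. It may be tried on several versions, so its running time is taken to be the largest over the versions that it overlaps. We treat one writer only. The polynomial in the additive term has high degree, so the improvement is for data that is much larger than $P$.

The idea is that an old version can be freed once the transactions on it are finished, no matter who finishes them. A new reader therefore pays for its version by first running the code of older readers, for a constant multiple of its own running time. The difficulty is to make this work count. A transaction is sequential, so $m$ helpers that run it in lock step achieve as much as one. If the helpers spread out instead, the adversary can pause those that hold the most urgent transactions. Section~\ref{sec:helping} isolates this as the \emph{helping problem} and solves it with only a constant-factor loss. Section~\ref{sec:sharing} uses the solution to serve readers of similar lengths from $O(\log P)$ versions, and Section~\ref{sec:system} assembles the system.

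The lower bounds, in Section~\ref{sec:lower}, use the two ways in which help can fall short. Many short readers cannot finish a long one, because they cannot parallelize it. A few long readers cannot finish very many short ones, because they do too little work in total. Combining the two gives a product of logarithms.

\section{Preliminaries}\label{sec:prelim}

There are $P\ge2$ asynchronous processes, which communicate by read, write and compare-and-swap (CAS). An adversary schedules them and may stop any of them forever. The \emph{time} of an operation is the number of local and shared instructions executed by its process. As in~\cite{bbsw}, a shared variable can hold a constant number of fields, including timestamps that do not overflow. As in optimistic memory reclamation~\cite{oa,vbr}, reading a freed location is allowed and returns an arbitrary value. We write $[k]=\{1,\dots,k\}$, and logarithms are binary unless a base is shown.

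\myparagraph{Versions.}
The shared data consists of immutable \emph{tuples} of constant size. A \emph{version} is a root pointer with a timestamp, and its tuples are those reachable from the root. Each version has at most $n$ tuples. One process, the \emph{writer}, runs all write transactions. Each of them builds a new version from the current one and commits it. We use the reference-counting collector of~\cite[Section 4]{bbsw}. Applied to a version, it frees the tuples that belong to no uncollected version, in time $O(1+\text{number freed})$. In our system only the writer touches reference counts.

\myparagraph{Read Transactions.}
A read transaction is given by a \emph{request}, consisting of a pointer to deterministic user code and $O(1)$ words of arguments. The code can be run on any version. It reads tuples of that version and allocates none. Its \emph{state}, which includes its stack, scratch space and output, occupies at most $\sigma$ words. A state is \emph{final} if the code has halted.

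We require strict serializability. With one writer, it suffices that each read transaction return the output of its code on a version that is \emph{valid} for it, meaning current at some moment between its invocation and its response.

\myparagraph{Delay.}
The \emph{length} of a write transaction is its number of user instructions. The length of a read transaction is the largest number of user instructions that it takes on a valid version. Lengths are at least $1$, and read transactions have length at most $T$. A transaction of length $\tau$ is \emph{delay-free} if it responds in $O(\tau)$ time, with an absolute constant.

\myparagraph{Memory.}
We count all words in use, shared and private. The one exception is the workspace and new tuples of a write transaction that has not yet committed, which a sequential execution would also hold.

\myparagraph{Small Objects.}
We use the following result of Herlihy. Its load-linked and store-conditional instructions can be replaced by CAS on a timestamped pointer.

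\begin{fact}[\cite{herlihy}]\label{fact:uc}
Suppose that the state, arguments and results of a deterministic sequential object fit in $z$ words, and that its operations take at most $z$ instructions. Then it has a linearizable wait-free implementation with $zP^{O(1)}$ time per operation and $zP^{O(1)}$ words in total.
\end{fact}

\section{The Helping Problem}\label{sec:helping}

Consider up to $P$ sequential jobs, ranked by urgency, with rank $1$ the most urgent. A job is executed in \emph{chunks}. A helper copies the state of a job, runs one chunk privately, and reports the new state. If several helpers run the same chunk, only the first report advances the job. We must decide who helps which rank without knowing who will take steps.

We model this as a game with parameters
\[
B=10P,\qquad Z=240P^4,\qquad L=BZ .
\]
A \emph{round} consists of $Z$ \emph{phases}. In each phase the scheduler first chooses an assignment $f:[P]\to[P]$ of processes to ranks. The adversary then chooses integers $x_p\ge0$ with $\sum_px_p=B$, where $x_p$ is the number of chunks that $p$ reports. Rank $r$ is credited with
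\[
s_r=\max\{x_p: f(p)=r\},
\]
or $0$ if nobody is assigned to it. We take a maximum because helpers of the same job may duplicate each other completely.

Let $X_p$ and $S_r$ be the sums of $x_p$ and $s_r$ over the round. The first chunk that a process reports in a phase may have been handed out under an earlier assignment. We therefore count only $Y_r=\max(0,S_r-Z)$ as progress at rank $r$. Let $\Top_m(X)$ be the sum of the $m$ largest entries of $X$, and let
\[
G_m(Y)=\sum_{r=1}^m\ \min_{r'\le r}Y_{r'} .
\]
In $G_m$, progress at a rank counts only as far as every more urgent rank has also progressed.

\begin{theorem}[Helping]\label{thm:helping}
There is a deterministic scheduler, using $P^{O(1)}$ time and space per phase, such that every round ends with
\[
\Top_m(X)\le 8\,G_m(Y)\qquad\text{for all } m\in[P].
\]
\end{theorem}

The proof is in Appendix~\ref{app:helping}. Assigning everyone to rank $1$ satisfies the inequality for $m=1$, but fails for large $m$ when the processes run in lock step. A fixed assignment to distinct ranks fails when the helper of rank $1$ pauses. To handle all $m$ together, we write the inequalities as a family of linear constraints and weight each by the exponential of its current violation. This gives a weight to every process and every rank. The rank weights turn out to majorize the process weights. The processes can therefore be packed into the ranks, with a factor of two to spare, so that whichever of them run, enough weighted progress is made.

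\section{Sharing Versions}\label{sec:sharing}

We now describe the \emph{coordinator}, a sequential object that decides which version each long reader uses and whom it helps. Fix an integer base $b$ with $2\le b\le P$; delay-freedom corresponds to $b=2$. Let
\[
K=\lfloor\log_bP\rfloor,\qquad H=(16b+91)L .
\]

\myparagraph{Classes and Jobs.}
A reader makes a sequence of \emph{attempts}, each in some \emph{class} $j\ge1$. During an attempt its process is a \emph{member} of that class. The class determines the size of a chunk, which is set in Section~\ref{sec:system}. In an attempt the reader first reports $H$ helping chunks. Its own request then becomes a \emph{job}. A job has a version, a state, and an \emph{index} that counts the chunks applied to it. It is \emph{finished} when its state is final or its index is $L$.

Work is handed out in \emph{tickets}. A ticket names a job and carries its version, index and state. There is also an \emph{idle} ticket, which requires no work.

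\myparagraph{Levels and Batches.}
The coordinator stores \texttt{latest}, the newest version passed to it so far (at first, the initial version). Each class has \emph{levels} $0,\dots,K$, and each level has an \emph{open batch} and a \emph{closed batch}. A batch consists of a fixed version and a set of unfinished jobs on that version. To \emph{refresh} a level is to drop its closed batch, close its open batch, and open an empty batch on \texttt{latest}. A level is \emph{marked} for a member if it has been refreshed since that member entered.

Each class runs its own copy of the scheduler of Theorem~\ref{thm:helping}. A class is created when it gains its first member, with empty batches on \texttt{latest} and a new round in which no job is ranked. It is deleted when its last member leaves.

\myparagraph{Operations.}
The operation \sync$(u)$ sets \texttt{latest} to the newer of itself and $u$. It returns the versions of all batches of all classes, sorted by timestamp.

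The operation \enter$(p,j,q,v)$ updates \texttt{latest} with $v$ in the same way. It makes $p$ a member of class $j$, with request $q$ and no marked level, and then performs steps 3--5 below. The operation \report$(p,s)$ performs all five steps in the class of $p$.

\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \emph{Record.} If the ticket of $p$ names an unfinished job whose index is still the one on the ticket, set the job's state to $s$ and increment its index. A job that finishes leaves its batch. If the ticket was a helping ticket (idle or not), count one \emph{helping report} for this attempt and for this phase.
\item \emph{Admit.} If this was the attempt's $H$-th helping report, turn its request into a job of index $0$ in the open batch of the \emph{highest level marked for $p$}.
\item \emph{Refresh.} Refresh, once, each level whose closed batch is empty.
\item \emph{Schedule.} If the phase has had $B$ helping reports, start a new phase with a new assignment $f$. If this also starts a new round, rank the jobs in closed batches by increasing level, breaking ties by process number. Ranks stay fixed for the round.
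\item \emph{Hand out.} If the attempt has made fewer than $H$ helping reports, return a helping ticket for the job of rank $f(p)$. The ticket is idle if that job is finished or does not exist. Otherwise, if the job of $p$ is unfinished, return a ticket for it. Otherwise return the job's state and remove $p$ from the class.
\end{enumerate}

There are at most $P$ members, jobs and classes at any time. By Fact~\ref{fact:uc}, the coordinator has a linearizable wait-free implementation whose time per call and total space are at most some
\[
D=\sigma P^{O(1)} .
\]
We take $D\ge\sigma P$, and from now on treat calls as atomic.

By construction a class uses at most $2(K+1)$ versions. What has to be proved is that a reader never runs out of helping work before one of them becomes available to it.

\begin{theorem}[Admission]\label{thm:admit}
Suppose that every report on a ticket for a still unfinished job supplies the state that results from running the chunk. Then step 2 always finds a marked level, and every attempt ends after at most $H+L$ tickets.
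\end{theorem}

The proof is in Appendix~\ref{app:admit}. It shows that level $i$ is refreshed before $b^i$ attempts can enter and complete their helping. This keeps the batches of level $i-1$ small, since a reader uses that level only if level $i$ is unmarked. Small batches in turn mean that only $O(b^{i+1})$ jobs ever rank ahead of a job at level $i$, so by Theorem~\ref{thm:helping} those attempts would finish it.

\section{Implementing Transactions}\label{sec:system}

The system has an integer parameter $d\ge D$. We set $\tau_0=Ld$. A chunk of class $j$ consists of $2^jd$ user instructions, or fewer if the code halts. A job of class $j$ therefore runs for up to $2^j\tau_0$ instructions. Readers of length at most $\tau_0$ cannot afford the coordinator. They run directly, and the writer helps them in the background. Figure~\ref{fig:system} gives the code.

\begin{figure}[t]
\small
\hrule\smallskip
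\textbf{Read transaction} with request $q$, by process $p$
\begin{enumerate}[label=R\arabic*.,noitemsep,topsep=2pt]
\item Write $q$ and a new sequence number to $A[p]$.
\item Read $V$ and make a guarded run of $q$ on it, for at most $\tau_0$ user instructions.
\item If the run failed, take the outcome from $\mathit{Box}[p]$ instead. If the outcome is an output, respond with it.
\item For $j=1,2,\dots$: read $V$ and call \enter$(p,j,q,V)$. While the reply is a ticket, run its chunk guarded and call \report{} with the result (null if the ticket is idle or the run fails). If the last reply is a final state, respond with its output.
\end{enumerate}
\textbf{Write transaction} of length $\tau$
\begin{enumerate}[label=W\arabic*.,noitemsep,topsep=2pt]
\item Run the user code on $V$, write the new version to $V$, and respond.
\item Execute the next $\tau$ instructions of the sweep. Line S4 is not counted, and is executed in full whenever it is reached.
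\end{enumerate}
\textbf{Sweep}, a coroutine of the writer that repeats forever
\begin{enumerate}[label=S\arabic*.,noitemsep,topsep=2pt]
\item $u\leftarrow V$.
\item For each $p$: if $A[p]$ holds a request not yet served, then read $V$, run the request on it for at most $\tau_0$ user instructions, and write the outcome to $\mathit{Box}[p]$.
\item $R\leftarrow\sync(u)$.
\item Discard every remaining version that is older than $u$ and not in $R$.
\end{enumerate}
\hrule
\caption{\small The transactional system. $V$ holds the current version. The \emph{outcome} of a bounded run is either its output or a flag saying that it did not halt.}
\label{fig:system}
\end{figure}

The writer may free a version while a paused process is in the middle of using it. To detect this, each version carries a pointer to a \emph{descriptor}, which is a word holding its timestamp. Descriptors come from a pool that is used for nothing else. The writer \emph{discards} a version by clearing its descriptor and then collecting it. A \emph{guarded} run checks the descriptor after every user instruction, and \emph{fails} if the timestamp is gone. Each instruction that passes the check was executed on an intact version.

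\subsection{Correctness}

\begin{lemma}\label{lem:safe}
If a run in R4 fails, its job is already finished. If the run in R2 fails, then $\mathit{Box}[p]$ holds the outcome of the request on a valid version, and is not written again before $p$ responds.
\end{lemma}
\begin{proof}
Suppose that $v$ is discarded after \sync$(u)$. At that call, $v$ is the version of no batch. From then on \texttt{latest} is newer than $v$, so no batch is opened on $v$ again. A ticket on $v$ was therefore issued before the call, and its job had left its batch by the time of the call. Jobs leave only by finishing.

Now suppose that $p$ read this $v$ in R2. Since $v$ is older than $u$, that read, and hence R1, came before line S1 of the sweep. So the request was served in this sweep or an earlier one, before $v$ was discarded. The writer read the version that it used after seeing the request and before the run of $p$ failed, so that version is valid. It stayed intact because nothing is discarded during S2. The writer next writes $\mathit{Box}[p]$ only after $p$ announces another request.
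\end{proof}

In particular, the hypothesis of Theorem~\ref{thm:admit} holds.

\begin{theorem}[Strictly Serializable]\label{thm:serial}
The system is strictly serializable.
\end{theorem}
\begin{proof}
Outputs returned in R3 come from valid versions, by R2 and Lemma~\ref{lem:safe}. An output returned in R4 comes from a job in a batch that was opened after the attempt entered. The version of that batch is at least as new as the one passed to \enter{}, and it was committed before the response. Hence it is valid. Serialize each write transaction at its write to $V$, and each read transaction at a moment in its interval when the version that it used was current.
\end{proof}

\subsection{Delay and Memory}

\begin{theorem}[Delay]\label{thm:delay}
A read transaction of length $\tau$ takes $O(b\tau)$ time. A write transaction of length $\tau$ takes $O(\tau)$ time apart from line S4, which follows its response and takes amortized constant time per user instruction of the writer. For $b=2$, all transactions are delay-free.
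\end{theorem}
\begin{proof}
Lines R1--R3 take $O(\tau)$ time, because an output computed on a valid version has $O(\tau)$ words. The reader enters class $j$ only after a run on a valid version has not halted within $2^{j-1}\tau_0$ instructions, and so only if $2^{j-1}\tau_0<\tau$. By Theorem~\ref{thm:admit}, this attempt takes $O((H+L)(D+2^jd))=O(b\,2^j\tau_0)$ time. The sum over $j$ is $O(b\tau)$.

The bound for W1 and W2 is immediate. The writer keeps the undiscarded versions in a sorted list, which S4 merges with $R$. We charge the members of $R$ to line S3, each discarded version to its commit, and each freed tuple to its allocation.
\end{proof}

\begin{theorem}[Memory]\label{thm:memory}
At all times the memory is $O(n\log_bP\,\log(2+T/\tau_0)+P\tau_0)$. For $b=2$ and $d=\max(D,\lceil n/(PL)\rceil)$, this is
\[
O\big(n\log P\,\log(2+PT/n)+\sigma P^{O(1)}\big).
\]
\end{theorem}
\begin{proof}
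Lines S1--S3 take at most $W=O(P\tau_0)$ instructions. Fix a configuration. Let $u$ and $R$ come from the last completed sweep; if there is none, let $u$ be the initial version and $R=\emptyset$. Every tuple that we count belongs to a version in $R$, to $u$, or to a version newer than $u$.

Class $j$ is used only if $2^{j-1}\tau_0<T$. Hence $|R|=O((K+1)\log(2+T/\tau_0))$, and the versions in $R$ have at most $n|R|$ tuples.

Since reading $u$, the writer has executed at most $2W$ counted instructions of the sweep. Every write transaction that committed since then, except possibly the last, has completed W2. These transactions therefore have total length at most $2W$, and they created at most $2W$ versions and $2W$ tuples. Any other tuple of a version newer than $u$ belongs to $u$ or to the current version.

In all there are at most $n(|R|+2)+2W$ tuples. Since $|R|\le D$, a pool of $O(W)$ descriptors suffices. The coordinator, the boxes and the private states take $O(D)$ words.
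\end{proof}

The system does not need to know $T$. If it does not know $n$ either, it can take $d=D$ and use $O(n\log P\log(2+T)+\sigma P^{O(1)})$ memory. If one time bound for all readers is acceptable, a logarithm disappears.

\begin{theorem}[Common Time Bound]\label{thm:common}
If $T$ is known, then for every $2\le b\le P$ there is a strictly serializable system with $O(bT)$-time readers, a delay-free writer, and $O(n\log_bP+\sigma P^{O(1)})$ memory.
\end{theorem}
\begin{proof}
Take $d=D$. Line R4 is reached only if $T>\tau_0$. Let it go directly to class $\lceil\log(T/\tau_0)\rceil$, in which every job reaches a final state. The proofs above apply, now with $|R|\le2(K+1)$.
\end{proof}

\subsection{Discussion of the Assumptions}

The system must be able to run or rerun a reader's code. If a client issues reads one at a time and can never be restarted, its first read can tie it to a version, and the execution in the introduction forces $P$ versions. The bound on $\sigma$ is needed for a similar reason: if each reader has a state of size $n$, the readers occupy $\Theta(Pn)$ words themselves.

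Our guarantees are weaker than those of~\cite{bbsw} in some respects. That system charges a reader only for the version that it returns. This agrees with our length, up to a constant, when the running time of the code varies by at most a constant factor during the transaction. It also allows lock-free concurrent writers and bounds contention, which we do not. Finally, our collection is not precise, so we may keep more on an easy execution. Supporting concurrent writers and reducing the additive term remain open.

\section{Lower Bounds}\label{sec:lower}

A system that understands the queries might answer them from a precomputed summary and keep no old version. We therefore prove lower bounds for systems that learn an answer only by running the code.

\begin{definition}\label{def:bb}
A system is \emph{black-box} if the following hold.
\begin{itemize}[noitemsep,topsep=2pt]
\item It \emph{retains} a set of versions, including the current one, and stores all of their tuples. A version that stops being retained is never retained again.
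\item For $e\ge1$, the state of a read transaction $t$ after $e$ instructions on version $v$ can be obtained only by copying it or by a \emph{user step}. In a user step, a process advances its private copy of the preceding state by one instruction, while $v$ is retained. The step has no other effect.
\item A read transaction responds only after its final state on a valid version has been obtained.
\end{itemize}
It has \emph{slowdown} $c$, for an integer $c\ge1$, if it is wait-free and a process executes at most $c\tau$ user steps during any read or write transaction of length $\tau$, including any cleanup after the response.
\end{definition}

Such a system may restart readers, let them help one another, pass states around, and know all lengths in advance. It may use atomic operations of any kind on objects of any size, and it is not charged for them. The system of~\cite{bbsw} and our system with $b=2$ are black-box and have constant slowdown.

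\begin{theorem}[One Length]\label{thm:lbcommon}
Let $T\ge n\ge5$. Every black-box system with slowdown $c$ stores at least $n\log(P/2)/(4\log(8c))$ tuples in some execution in which all read transactions have length $T$.
\end{theorem}

Together with Theorem~\ref{thm:common} for $b=\Theta(c)$, this gives the $\Theta(n\log_cP)$ entry of Table~\ref{tab:results}. In particular, memory $O(n)$ requires slowdown $P^{\Omega(1)}$.

\begin{theorem}[Mixed Lengths]\label{thm:lb}
Fix $c$, let $P$ be sufficiently large, and let $P\le n\le T\le n2^{P^{1/3}}$. Every black-box system with slowdown $c$ stores
\[
\Omega\!\left(\frac{n\,\log P\,\log(PT/n)}{(\log\log P)^2}\right)
\]
tuples in some execution in which all read transactions have length at most $T$.
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}. The adversary runs a group of readers halfway, in lock step, and then rewrites the data. If the system discards the versions that the group used, the adversary runs the group again. This can happen only $2c$ times, provided that other groups cannot finish its work. We arrange the groups in about $\log(PT/n)/\log\log P$ tiers, each with about $\log P/\log\log P$ groups. No group can be finished by the others in its tier or by lower tiers. We leave open whether the factor $(\log\log P)^2$ between the bounds can be removed.

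\section{Related Work}

The closest work is that of Ben-David, Blelloch, Sun and Wei~\cite{bbsw}, from which we take the model, the notion of delay and the collector. Perelman, Fan and Keidar~\cite{pfk} studied which versions a transactional memory must keep when readers never abort. The collectors of Lu and Scott~\cite{luscott} and B\"ottcher et al.~\cite{steam} keep $O(P)$ versions of each object. Ben-David et al.~\cite{mvgc} and Wei et al.~\cite{mvgc2} bound space in terms of the needed versions. In these collectors a reader stays on the version that it announces, which is the rule that we give up.

Other systems bound memory by weakening a guarantee. Dynamic finite versioning~\cite{dfv} serves queries from a fixed number of snapshots, which may be stale. Version-based reclamation~\cite{vbr} restarts slow operations, and Aurora DSQL~\cite{dsql} caps the duration of a transaction. The wait-free construction of Correia, Ramalhete and Felber~\cite{cx} lets updaters execute the requests of readers, but uses up to $2P$ copies of the object.

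A related question is the space needed for a multi-word register. Peterson's construction~\cite{peterson} uses a copy per reader. Wei and Yavari~\cite{weiyavari} recently reduced the shared space to a constant number of copies plus $O(P)$ registers, with a read time quadratic in the size of the value. A read there returns the entire value, so their problem corresponds to $\sigma=n$ and our results do not apply to it.

Several of our ingredients are standard. Announcing operations so that others can help is due to Herlihy~\cite{herlihy}, and combining a fast path with a helped slow path was developed by Kogan and Petrank~\cite{kp}. Guarded runs follow optimistic access~\cite{oa,vbr}. Pacing the sweep by the writer's work follows Baker~\cite{baker}, and geometric levels go back to Bentley and Saxe~\cite{bs}. The helping problem is related to Write-All~\cite{ks}, where the tasks are independent unit steps, and to scheduling on machines of unknown speeds~\cite{lmr}. Our solution uses Blackwell's approachability argument~\cite{blackwell} with exponential weights~\cite{hedge}. We are not aware of an earlier guarantee like Theorem~\ref{thm:helping} for asynchronous processes.

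\appendix

\section{Proof of the Helping Theorem}\label{app:helping}

A \emph{test} is a pair $(A,\pi)$, where $A\subseteq[P]$ is a set of processes and $\pi:[|A|]\to[P]$ satisfies $\pi(r)\le r$ for all $r$. There are at most $2^PP!\le(2P)^P\le e^{P^2}$ tests. With $X$ and $S$ denoting the totals so far in the round, the \emph{excess} of a test is
\[
g(A,\pi)=\sum_{p\in A}X_p-4\sum_{r=1}^{|A|}S_{\pi(r)} .
\]
Let $\lambda=1+1/(12PB)$ and $\eta=\ln\lambda$, so that $1/(24PB)\le\eta\le1/(12PB)$. Define the potential $\Phi=\sum_{(A,\pi)}\lambda^{g(A,\pi)}$.

At the start of a phase, give each test the probability $\lambda^{g(A,\pi)}/\Phi$, and define the weights
\[
\mu_p=\Pr[p\in A],\qquad \nu_r=\E\,|\pi^{-1}(r)| .
\]
The distribution serves only to define these numbers; the scheduler makes no random choice.

\begin{lemma}\label{lem:pack}
An assignment $f$ with $\sum_{p:f(p)=r}\mu_p\le2\nu_r$ for all $r$ exists and can be found in $P^{O(1)}$ time.
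\end{lemma}
\begin{proof}
Number the processes so that $\mu_1\ge\dots\ge\mu_P$. Since $\pi(r)\le r$, for every $k$ we have
\[
\sum_{p\le k}\mu_p=\E\,|A\cap[k]|\le\E\min(k,|A|)\le\E\,|\pi^{-1}([k])|=\sum_{r\le k}\nu_r .
\]
Assign the processes in order, each to the first rank $r$ whose load stays at most $2\nu_r$. Suppose that process $k$ fits nowhere. Adding the violated inequalities for $r=1,\dots,k$ gives
\[
\sum_{p<k}\mu_p+k\mu_k>2\sum_{r\le k}\nu_r\ge2\sum_{p\le k}\mu_p .
\]
This is impossible, because $k\mu_k\le\sum_{p\le k}\mu_p$.

To compute the weights, put $\xi_p=\lambda^{X_p}$ and $\zeta_r=\lambda^{-4S_r}$. With $e_m$ the $m$-th elementary symmetric polynomial,
\[
\Phi=\sum_{m=0}^Pe_m(\xi_1,\dots,\xi_P)\prod_{r=1}^m(\zeta_1+\dots+\zeta_r),
\qquad
\mu_p=\frac{\xi_p}{\Phi}\frac{\partial\Phi}{\partial\xi_p},
\qquad
\nu_r=\frac{\zeta_r}{\Phi}\frac{\partial\Phi}{\partial\zeta_r}.
\]
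The usual recurrence for $e_m$ and the product rule evaluate these in $P^{O(1)}$ arithmetic operations. Since $X_p,S_r\le L$, all numbers are rationals with $P^{O(1)}$ bits, so the arithmetic can be exact.
\end{proof}

The scheduler uses this assignment in every phase.

\begin{lemma}\label{lem:potential}
No phase increases $\Phi$.
\end{lemma}
\begin{proof}
For a test, let $\alpha=\sum_{p\in A}x_p$ and $\beta=\sum_{r\le|A|}s_{\pi(r)}$. Since $x_p\le s_{f(p)}$, Lemma~\ref{lem:pack} gives
\[
\E\alpha=\sum_p\mu_px_p\le\sum_r2\nu_rs_r=2\,\E\beta .
\]
The phase multiplies $\Phi$ by $\E\,e^z$, where $z=\eta(\alpha-4\beta)$. We have $0\le\alpha\le B$ and $0\le\beta\le PB$, so $|z|\le1/3$. Therefore
\[
e^z\le1+z+z^2\le1+\eta(\alpha-4\beta)+\tfrac13\eta(\alpha+4\beta)=1+\tfrac43\eta(\alpha-2\beta).
\]
The expectation of the right side is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helping}]
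A round starts with $\Phi\le e^{P^2}$. By Lemma~\ref{lem:potential}, every test ends it with excess at most $P^2/\eta\le24P^3B=Z$. Let $A$ consist of the $m$ processes with the largest $X_p$, and let $\pi(r)$ minimize $S_{r'}$ over $r'\le r$. Using $S_r\le Y_r+Z$, we obtain
\[
\Top_m(X)\le4G_m(S)+Z\le4G_m(Y)+5mZ .
\]
The $X_p$ add up to $BZ$, so $\Top_m(X)\ge mBZ/P=10mZ$. The last term is thus at most half of the left side, and the theorem follows.
\end{proof}

\section{Proof of the Admission Theorem}\label{app:admit}

Fix one class, from its creation to its deletion. Its entries, reports, admissions and refreshes are totally ordered. By hypothesis, once a ticket has been reported, its job is finished or has a larger index than the ticket shows.

\begin{lemma}\label{lem:progress}
In a complete round, the job of rank $r$, if there is one, either finishes or has its index increased by at least $Y_r$.
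\end{lemma}
\begin{proof}
Suppose that it does not finish. In a phase with $s_r\ge1$, take a process $p$ with $f(p)=r$ and $x_p=s_r$. Each helping report of $p$ in this phase, except the first, is for a ticket issued in this phase, and hence for this job. These tickets were held during disjoint periods, and the index rose during each. So the index rises by at least $s_r-1$ in the phase. Now sum over the $Z$ phases.
\end{proof}

An \emph{$i$-gap} is a maximal period in which level $i$ is not refreshed. An attempt \emph{fits} in a gap if its entry and its $H$-th helping report both lie in that gap. When an attempt reaches step 2, level $i$ is unmarked for it exactly if it fits in an $i$-gap.

\begin{lemma}\label{lem:gap}
For $0\le i\le K$, fewer than $b^i$ attempts fit in any one $i$-gap.
\end{lemma}
\begin{proof}
Suppose not, and let $C$ be the first call whose report violates the claim, say for an $i$-gap $\Gamma$. Put $m=b^i\le P$. Before $C$ no attempt fits in a $0$-gap, so all earlier admissions are well defined.

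\emph{Batches are small.} We first show that, before $C$, a batch of any level $k$ holds fewer than $b^{k+1}$ jobs. For $k=K$ this holds because $P<b^{K+1}$. For $k<K$, consider the refresh that opened the batch. An attempt admitted to the batch has level $k$ marked, so it entered before this refresh. It made its $H$-th helping report after this refresh. Level $k+1$ is unmarked for it, so it fits in the $(k+1)$-gap that contains this refresh. By the choice of $C$, there are fewer than $b^{k+1}$ such attempts.

\emph{Few jobs compete.} Let $\mathcal J$ be the set of jobs that lie in a closed batch of level at most $i$ at some time in $\Gamma$ before $C$. Level $i$ is not refreshed in $\Gamma$, so each such job is of one of three kinds.
\begin{itemize}[noitemsep,topsep=2pt]
\item It was in the closed batch of level $i$ when $\Gamma$ began. There are fewer than $bm$ of these.
\item It was in a batch of a lower level when $\Gamma$ began. There are at most $2\sum_{k<i}b^{k+1}\le4m$ of these.
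\item It was admitted to a lower level during $\Gamma$. Its attempt then fits in $\Gamma$, so there are fewer than $m$ of these.
\end{itemize}
Hence $|\mathcal J|<(b+5)m$.

\emph{One job survives.} The attempt that reports in $C$ entered in an earlier call, and level $i$ has not been refreshed since. So in step 3 of the last call on this class before $C$, the closed batch of level $i$ contained some job $J$. That job was in this batch, unfinished, throughout the part of $\Gamma$ before $C$.

\emph{Counting.} Call a round \emph{inner} if it starts in $\Gamma$ and ends before $C$. At most two other rounds contain helping reports made in $\Gamma$ up to and including $C$, and a round has $L$ helping reports. The $m$ attempts that fit in $\Gamma$ therefore make at least $mH-2L$ helping reports in inner rounds. They belong to at most $m$ processes, so Theorem~\ref{thm:helping} gives
\[
mH-2L\le\sum_{\text{inner rounds}}\Top_m(X)\le8\sum_{\text{inner rounds}}G_m(Y).
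\]
In an inner round, $J$ has some rank $\rho$, and all jobs of smaller rank are in $\mathcal J$. By the definition of $G_m$,
\[
G_m(Y)\le\sum_{r<\rho}Y_r+mY_\rho .
\]
Charge $Y_r$ to the job of rank $r$. By Lemma~\ref{lem:progress}, a job is charged less than $L$ in total for the rounds that it survives. It is charged at most $L$ for the round in which it finishes, since $Y_r\le BZ$, and it is never ranked afterwards. The job $J$ survives all inner rounds. Consequently
\[
mH-2L\le8\big(2L|\mathcal J|+mL\big)\le(16b+88)mL .
\]
Thus $H\le(16b+90)L$, contrary to the definition of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admit}]
By Lemma~\ref{lem:gap} with $i=0$, level $0$ is marked for every attempt at its $H$-th helping report. After that, each ticket of the attempt is for its own job. Each such ticket sees the job finish or its index rise, so there are at most $L$ of them.
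\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Fix a black-box system with slowdown $c$. Every write transaction below has length $n$ and builds a version from $n$ new tuples, so different versions are disjoint. Every read transaction takes the same number of instructions on all versions.

\subsection{The Adversary}

A \emph{group} of \emph{shape} $(m,\tau)$ consists of $m$ read transactions of length $\tau$, invoked together on idle processes. In a \emph{tick} of the group, each member that has not completed first runs alone until it completes or is about to take a user step. Then all those user steps are taken. They act on states obtained before the tick. Hence, for each transaction and version, a tick advances the furthest state obtained by at most one instruction. A group of shape $(m,\tau)$ takes at most $cm\tau$ user steps, and at most $c\tau$ of its ticks contain a user step.

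To \emph{push} a group is to run $\lceil\tau/2\rceil$ ticks and then run one write transaction to completion. To \emph{dismiss} it is to run ticks until all its members have completed. The \emph{window} of a group is the set of versions that were current at some time from its invocation to the last tick of its latest push. The group is \emph{held} if some version in its window is retained.

Let $h\ge1$ and $k\ge0$, let $I=\binom{h+2c-1}{h}$, and let $Q\ge16c(h+1)I$. Note that $2\le I\le(h+1)^{2c-1}$. Consider \emph{tiers} $1,\dots,k$, each containing $h$ shapes, all with length at least $5$. We call them \emph{separated} if every shape $(m,\tau)$ of every tier $i$ satisfies the following.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=3pt]
\item $m\tau\ge nQ^i$.
\item For every other shape $(m',\tau')$ of a tier $i-e$ with $e\ge0$, either $\tau\ge Q^{e+1}\tau'$ or $m\tau\ge Q^{e+1}m'\tau'$.
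\end{enumerate}

\begin{lemma}\label{lem:force}
If the shapes are separated and their sizes $m$ add up to less than $P$, then in some execution the system retains $hk+1$ versions at once.
\end{lemma}
\begin{proof}
The adversary runs \force$(k)$. Here \force$(0)$ does nothing. For $i\ge1$, \force$(i)$ starts with an empty list of groups and repeats these steps.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item While the list has fewer than $h$ groups, invoke a group whose shape is in tier $i$ and is not on the list, push it, and append it.
\item Run \force$(i-1)$.
\item If every group on the list is held, return, leaving the groups as they are.
\item Otherwise choose a group $g$ on the list that is not held, and let $\ell$ be its number of pushes. Dismiss all groups of lower tiers. Dismiss and remove all groups after $g$ on the list, and all groups before $g$ that have exactly $\ell$ pushes. Then push $g$.
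\end{enumerate}
Undismissed groups have distinct shapes, so there are enough processes. We stop the whole execution if a group completes its $(2c+1)$-st push, and we will show that this does not happen.

\emph{The loops are short.} Consider the sequence of push counts along the list at step 2. It is non-increasing, with entries in $[2c]$. Step 4 moves $g$ to the first position that had count $\ell$ and gives it count $\ell+1$, so the sequence increases lexicographically. There are $I$ such sequences, and therefore at most $I$ iterations per call. Each iteration invokes at most $h$ groups and makes at most $h+1$ pushes of its own. Including recursion, one call of \force$(i)$ thus invokes at most $hI^{e+1}$ groups of tier $i-e$ and runs at most $2(h+1)I^i$ write transactions.

\emph{No group is pushed $2c+1$ times.} Suppose that a group $g$ of shape $(m,\tau)$ in tier $i$ is. All its pushes occur in one call of \force$(i)$. Any other group that takes a step after $g$ is invoked was invoked during that call and has a different shape. Call such a group \emph{short} if it satisfies the first alternative of (b), and \emph{light} otherwise. The number of ticks of short groups that contain a user step is at most
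\[
\sum_{e\ge0}hI^{e+1}\frac{c\tau}{Q^{e+1}}\le\frac{2chI}{Q}\,\tau\le\frac{\tau}{8}.
\]
By the same calculation, light groups take at most $m\tau/8$ user steps. By (a), the writer takes at most
\[
2(h+1)I^i\,cn\le2c(h+1)(I/Q)^i\,m\tau\le m\tau/8
\]
user steps. So $g$ has a member $t$ on which the light groups and the writer together spend at most $\tau/4$ user steps.

Let $v$ be a version that has been current since $t$ was invoked. If the ticks of some push of $g$ take a user step on $v$, then $v$ is in the window of $g$ after that push. The group is pushed again only when it is not held, and by then $v$ is gone for good. Hence the ticks of at most one push of $g$ advance $t$ on $v$. The furthest state of $t$ on $v$ is therefore at instruction at most
\[
\lceil\tau/2\rceil+\tau/8+\tau/4<\tau ,
\]
where we used $\tau\ge5$. It follows that $t$ has not responded. Its process has then taken a user step in every tick of $g$, for a total of at least $(2c+1)\tau/2>c\tau$. This contradicts the slowdown.

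\emph{The final configuration.} It follows that \force$(k)$ returns. No step is taken between the return of its last recursive call and its own return, and likewise at every depth. So $hk$ groups are held at that moment. Order them by decreasing tier, and by list position within a tier. A group is pushed only when no later group is present, and each push ends with a write transaction. Every group was therefore invoked after the write that ended the latest push of each earlier group. Hence the windows are pairwise disjoint, and none contains the current version. This gives $hk+1$ retained versions.
\end{proof}

\subsection{Choosing the Shapes}

\begin{proof}[Proof of Theorem~\ref{thm:lbcommon}]
Take $h=1$, so that $I=2c$, and let $Q=64c^2$. Tier $i$ has the single shape $(Q^{2i},T)$. Condition (a) holds because $T\ge n$, and (b) holds because $2e\ge e+1$ for $e\ge1$. With $k=\lfloor\log(P/2)/(2\log Q)\rfloor$, the sizes add up to less than $2Q^{2k}\le P$. Lemma~\ref{lem:force} gives $k+1\ge\log(P/2)/(4\log(8c))$ disjoint versions of $n$ tuples each.
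\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $M=\lfloor P^{1/4}\rfloor$ and $Q=16c\lceil1+\log P\rceil^{2c}$, and put
\[
h=\left\lfloor\frac{\log M}{2\log Q}\right\rfloor,\qquad
k=\left\lfloor\frac{\log\big(\sqrt M\,T/(2n)\big)}{2\log Q}\right\rfloor .
\]
For large $P$ both are positive. Since $h\le\log P$, we have $Q\ge16c(h+1)^{2c}\ge16c(h+1)I$. For $a\in[h]$, the $a$-th shape of tier $i$ has
\[
m=M\,Q^{2(h-a)},\qquad \tau=\lceil n/M\rceil\,Q^{2i+a},\qquad\text{so that}\qquad m\tau=M\lceil n/M\rceil\,Q^{2i+2h-a}.
\]
Within a tier, the length increases with $a$ while the total work decreases.

Condition (a) is immediate. For (b), consider a different shape, the $a'$-th of tier $i-e$. If $a'\le a$, the ratio of lengths is $Q^{2e+a-a'}$. If $a'>a$, the ratio of total work is $Q^{2e+a'-a}$. In either case the exponent is $2e+|a-a'|$, which is at least $e+1$ because $e$ and $a-a'$ are not both zero.

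Since $Q^{2h}\le M\le n$, every length is at most $(2n/M)\,Q^{2k}\sqrt M\le T$, and every size is at most $M^2\le\sqrt P$. The upper bound on $T$ gives $hk\le\log P\,(\log P+P^{1/3})<\sqrt P$ for large $P$, so the sizes add up to less than $P$. By Lemma~\ref{lem:force}, the system stores more than $hkn$ tuples. Finally, $\log Q=O(\log\log P)$ for fixed $c$, so $h=\Omega(\log P/\log\log P)$ and $k=\Omega(\log(PT/n)/\log\log P)$.
\end{proof}

\end{document}
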